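\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Dg}{\mathsf{diag}}
\DeclareMathOperator{\col}{col}
\renewenvironment{pf}{{\textbf{Proof}$\;$}}{\par}

\begin{document}
\begin{frontmatter}

\title{No Margin of Dominance Guarantees Survival in the Multi-virus Layered-network Epidemics Model with Multiple Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider competing viruses in the networked SIWS (susceptible-infected-water-susceptible) model with constant rates. Suppose that one virus is above threshold and that its next-generation matrix is, entry by entry, at least $M>1$ times that of every rival. Its endemic equilibrium is then the only stable equilibrium, and it always defeats a single rival. We prove that no value of $M$ guarantees its survival against several rivals. For every $M$ we construct a directed network, with node-dependent rates, on which three rivals drive it to extinction from an open set of initial states. This holds for an open set of parameters, in continuous time and for all small sampling periods. Two rivals suffice from special initial states, but in continuous time they cannot cause uniform exponential extinction on an open set reaching the states free of the dominant virus. Conversely, on every strongly connected network, the dominant virus never dies out if $M$ exceeds the largest ratio between two rivals' healing rates at one node, up to a sampling correction.
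\end{abstract}

\end{frontmatter}

\section{Introduction}

A central purpose of a competitive epidemic model is to predict which virus survives. For a well-mixed population, the classical answer is that the largest reproduction number wins \cite{BT}. This principle has been extended to SIR-type models with environmental transmission \cite{ML}, and to degree-based SIS models with a common recovery rate \cite{YKL}.

On a general network, viruses can specialize in different nodes, so a larger reproduction number is not enough. The natural replacement is \emph{dominance}: on every link, one virus has a larger ratio of infection rate to healing rate. For two viruses, conditions of this kind lead to a ``winner takes all'' outcome \cite{Prakash,Santos}, and monotone systems theory makes the conclusion global \cite{YAL}. With a shared resource, dominance rules out coexisting equilibria \cite[Theorem 6]{Janson}. Cui, Liu, Jard\'on-Kojakhmetov and Cao \cite{Cui} introduced a discrete-time SIWS model with any number of viruses and resources and with time-varying rates. For two viruses and one resource, they showed that the equilibrium of the dominant virus is locally stable and that the other equilibria are unstable.

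With three or more viruses the model is no longer monotone, and the available results mostly concern equilibria \cite{Tri}. Under dominance, the equilibria all point to the same outcome. One might therefore expect that a sufficiently large advantage at least keeps the dominant virus alive.

The time-varying model of \cite{Cui} suggests a reason for doubt. Its simulations show that the behaviour under switching rates need not follow the reproduction numbers of the frozen systems. Even with constant rates, a rare virus faces a time-varying system whenever its rivals oscillate. Fluctuations are known to affect competition. Self-generated cycles can permit coexistence \cite{AM}, and imposed switching can reverse the winner \cite{BL}. A counterexample to exclusion in the chemostat has also been reported recently \cite{Chem}. The difficulty here is that the rivals must produce the oscillations themselves, using only links on which the dominant virus is arbitrarily stronger. Every feedback loop that sustains them is a loop that it could invade.

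This paper makes three contributions. 1) For every margin $M$, we construct a directed network on which three rivals eliminate an $M$-dominant virus from an open set of initial states. The rivals run a fast and a slow oscillator, and each oscillator shields the feedback loop of the other. 2) We determine how many rivals are needed. One rival always loses. Two can eliminate the dominant virus from special initial states but, in continuous time, cannot do so in the robust sense defined below. 3) We give a margin that does guarantee survival. Apart from a sampling correction, it depends only on the spread of the rivals' healing rates. To our knowledge, extinction under an arbitrarily large entrywise advantage has not been shown before for networked SIS or SIWS models with constant rates.

Section \ref{sec:model} describes the model, and Section \ref{sec:main} states the results. Section \ref{sec:build} builds the network, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

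\emph{Notations:} The spectral radius is $\rho(\cdot)$. Inequalities between vectors or matrices are entrywise, and $a\gg b$ means that every entry is strictly larger. We write $\mathbf 0$ and $\mathbf 1$ for vectors of zeros and ones, and $[l]=\{1,\dots,l\}$.

\section{Preliminaries and Model Description}\label{sec:model}

\subsection{Model Description}

There are $l$ viruses, $n$ population nodes and $m$ resources. Populations and resources are both called \emph{vertices}. The entry $z_v^k$ is the fraction infected by virus $k$ if $v$ is a population, and the pathogen concentration if $v$ is a resource. In the notation of \cite{Cui}, the infection and shedding rates form the nonnegative matrix
\[
B_f^k=\begin{bmatrix}B^k&B_w^k\\ C_w^k&\mathbf 0\end{bmatrix},
\]
and the healing and decay rates form $D_f^k=\Dg(d_v^k)$. The next-generation matrix is $K^k=(D_f^k)^{-1}B_f^k$, and $\rho(K^k)$ is the reproduction number.

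Let $S=\Dg(s_v)$, where $s_v=1-\sum_k z_v^k$ at populations and $s_v=1$ at resources. The time-invariant model of \cite{Cui}, with sampling period $h$, is
\begin{equation}\label{eq:dt}
z^k(t+1)=z^k(t)+hD_f^k\big(S(t)K^k-I\big)z^k(t).
\end{equation}
Its continuous-time counterpart is
\begin{equation}\label{eq:ct}
\dot z^k=D_f^k(SK^k-I)z^k .
\end{equation}
The domain $\mathcal E$ consists of the nonnegative states with $s_v\ge0$ at populations and $z_v^k\le w^k_{\max}$ at resources.

Viruses $2,\dots,l$ are the \emph{rivals}. Virus $1$ is \emph{$M$-dominant}, where $M>1$, if
\[
\rho(K^1)>1\quad\text{and}\quad K^1\ge MK^k\ \text{ for all }k\ge2 .
\]
It is \emph{locked out} on a set $\mathcal U$ if $\mathcal U$ is relatively open in $\mathcal E$, meets the face $\{z^1=\mathbf 0\}$, and there are $C,\lambda>0$ such that
\begin{equation}\label{eq:lock}
\|z^1(t)\|\le Ce^{-\lambda(t-t')}\|z^1(t')\|,\qquad t\ge t'\ge0,
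\end{equation}
for every trajectory starting in $\mathcal U$.

\subsection{Technical Assumptions}

\begin{assumption}\label{as:1}
For each $k\in[l]$, all $d_v^k$ are positive, $K^k$ is irreducible, and no resource row of $K^k$ has sum larger than $w^k_{\max}$.
\end{assumption}

Let $\bar z^k$ equal $1$ at populations and $w^k_{\max}$ at resources.

\begin{assumption}\label{as:2}
There is $\vartheta<1$ such that $hd_v^k\le\vartheta$ for all $v,k$, and
$h\big(d_i^k+\sum_{a=1}^l d_i^a(K^a\bar z^a)_i\big)\le\vartheta$
for all populations $i$ and all $k$.
\end{assumption}

\begin{remark}
These conditions imply Assumptions 1b--3b of \cite{Cui}, so $\mathcal E$ is positively invariant. For a given network, Assumption \ref{as:2} holds for all small $h$, with $\vartheta=O(h)$.
\end{remark}

We use two facts from \cite{Cui}. First, virus $k$ alone tends to zero if $\rho(K^k)\le1$. Otherwise it tends, from every nonzero state, to a unique equilibrium $z^{k*}\gg\mathbf 0$. Second, under competition each virus is bounded above by its single-virus trajectory.

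\section{Main Results}\label{sec:main}

\subsection{Equilibria and the Case of One Rival}

We first record what the standard methods give. The arguments follow \cite{YAL,Janson,Tri}.

\begin{prop}\label{prop:eq}
Consider \eqref{eq:dt} under Assumptions \ref{as:1}--\ref{as:2}, with virus $1$ $M$-dominant.
\begin{itemize}
\item[i)] The only equilibrium with $z^1\ne\mathbf 0$ is $e^*=(z^{1*},\mathbf 0,\dots,\mathbf 0)$, and it is locally exponentially stable. Virus $1$ invades every other equilibrium, that is, $\rho(SK^1)>1$ there.
\item[ii)] If $l=2$, every trajectory with $z^1(0)\neq\mathbf 0$ converges to $e^*$.
\end{itemize}
\end{prop}

\begin{pf}
See Appendix \ref{app:eq}.
\end{pf}

\subsection{Extinction of the Dominant Virus}

The following is our main result.

\begin{thm}\label{thm:main}
Let $M>1$ and $l\in\{3,4\}$. There is a network satisfying Assumption \ref{as:1}, with virus $1$ $M$-dominant and $\rho(K^k)>1$ for all $k$, such that the following hold for \eqref{eq:ct}, and for \eqref{eq:dt} with every sufficiently small $h$.
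\begin{itemize}
\item[i)] If $l=4$, the network has six resources, and virus $1$ is locked out on a set $\mathcal U$. Every trajectory from $\mathcal U$ has $\liminf_{t\to\infty}\|z^k(t)\|>0$ for $k=2,3,4$. All these properties persist under small changes of the rates.
\item[ii)] If $l=3$, there is an initial state with $z^k(0)\gg\mathbf 0$ for all $k$ from which $z^1(t)\to\mathbf 0$ exponentially, while $\liminf_{t\to\infty}\|z^k(t)\|>0$ for $k=2,3$.
\end{itemize}
\end{thm}

\begin{pf}
See Section \ref{sec:build} and Appendix \ref{app:main}.
\end{pf}

\begin{remark}\label{rem:ext}
Lock-out with an arbitrary margin also occurs for every $l\ge5$. It also occurs in the networked SIS model without resources. Both extensions are proved at the end of Appendix \ref{app:main}.
\end{remark}

In continuous time, the three rivals in statement i) cannot be reduced to two.

\begin{thm}\label{thm:three}
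Consider \eqref{eq:ct} with $l=3$ under Assumption \ref{as:1}. If virus $1$ is $M$-dominant, it is not locked out on any set.
\end{thm}

\begin{pf}
See Appendix \ref{app:three}.
\end{pf}

\subsection{A Margin that Guarantees Survival}

Define the spread of the rivals' healing rates by
\[
\kappa=\max\{d_i^k/d_i^{k'}:\ i\text{ a population},\ k,k'\ge2\}.
\]

\begin{thm}\label{thm:margin}
Consider \eqref{eq:dt} under Assumptions \ref{as:1}--\ref{as:2}, with any $n$, $m$ and $l\ge2$. If virus $1$ is $M$-dominant with $M>\kappa/(1-\vartheta)$, then $\limsup_{t\to\infty}\|z^1(t)\|>0$ whenever $z^1(0)\ne\mathbf 0$.
\end{thm}

\begin{pf}
See Appendix \ref{app:margin}.
\end{pf}

\begin{remark}
Keep the matrices $K^k$ of Theorem \ref{thm:main} and replace every $D_f^k$ by $I$. The equilibria and their stability do not change. Yet by Theorem \ref{thm:margin}, for small $h$ virus $1$ can no longer die out. Normalizing the healing rates, as is common for two viruses \cite{YAL}, can therefore change which viruses survive.
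\end{remark}

\section{Construction of the Network}\label{sec:build}

Fix $M>1$. We work in continuous time with rivals $2,3,4$, and treat virus $1$ as infinitely rare.

The network contains a fast and a slow oscillator, called \emph{clocks}. The feedback of the fast clock passes through a \emph{commutator}, a bundle of routes that the slow clock opens in turn. The rivals follow the open route, while virus $1$ responds too slowly. The feedback of the slow clock passes through \emph{sluices}, chains of gates that the fast clock opens at different moments. The rivals wait at each gate, while virus $1$ is cleared before the next gate opens. We must also bound the spread of virus $1$ along the links that operate the gates, and this dictates the order in which the constants are chosen.

\subsection{Coloured Networks and Signals}

Take a nonnegative weight matrix $A$, and give each vertex a colour $\col(v)\in\{2,3,4\}$. Set
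\[
K^1=MA,\qquad K^k_{vu}=\begin{cases}A_{vu},&\col(u)=k,\\0,&\text{otherwise,}\end{cases}\quad k\ge2 .
\]
Irreducibility will be restored at the end.

The \emph{level} of $v$ is $x_v=z_v^{\col(v)}$, and its rate is denoted by $d_v$. The other two rivals have a common rate $d_v'$ at $v$, and their sum is the \emph{foreign level} $x_v'$. Let $P_v$ be the sum of $A_{vu}x_u$ over the vertices $u$ with the colour of $v$, and $Q_v$ the sum over the remaining $u$. On the face $z^1=\mathbf 0$,
\begin{equation}\label{eq:lump}
\dot x_v=d_v(s_vP_v-x_v),\qquad \dot x_v'=d_v'(s_vQ_v-x_v').
\end{equation}
The linearized equation of virus $1$ is
\begin{equation}\label{eq:tr}
\dot\zeta_v=d_v^1\big(Ms_v(A\zeta)_v-\zeta_v\big).
\end{equation}
We call $\zeta$ the \emph{tracer} and $Ms_v(A\zeta)_v$ its \emph{inflow} at $v$.

Every coordinate whose rate is not specified below, including every foreign level, is \emph{instantaneous}. This means that its rate is $1/\sigma$, where $\sigma$ is small and is chosen last. In the \emph{reduced system}, these coordinates take their equilibrium values. At a population, this gives
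\begin{equation}\label{eq:s1}
s_v=\frac{1-x_v}{1+Q_v}.
\end{equation}
If its level is also instantaneous, then
\begin{equation}\label{eq:s2}
s_v=\frac1{1+P_v+Q_v},\qquad x_v=s_vP_v .
\end{equation}

A \emph{clock} consists of three resources, one of each colour, with levels $y=(y_2,y_3,y_4)$. Attach to it a finite acyclic network of populations whose coordinates are all instantaneous. A \emph{signal of colour $k$} computed from the clock is a positive combination $\sum a_ux_u$ of levels of colour $k$ in this network or in the clock. Feeding the signal to a vertex means adding links with weights $a_u$.

Since $s_v\le1$ and the attached network is acyclic, each signal has a finite \emph{gain} $C\ge1$. By this we mean that, in the reduced system, $M\sum a_u\zeta_u$ is at most $C$ times the largest tracer value in the clock.

The next lemma is in the spirit of steady-state computation by reaction networks \cite{Buisman}.

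\begin{lemma}\label{lem:signal}
On a compact subset of $(0,\infty)^3$, every positive continuous function of $y$ is a uniform limit of signals of any prescribed colour.
\end{lemma}

\begin{pf}
See Appendix \ref{app:signal}.
\end{pf}

\subsection{The Two Clocks}

Write $(y_2-4,y_3-4)=r(\cos\theta,\sin\theta)$. Let $\mathcal Y$ be the set where $|r-1|$ and $|y_4-4|$ are at most $1/3$. Define $\mathcal Y'$ in the same way with $1/4$. All approximations by signals are on $\mathcal Y$. Put $G=(G_2,G_3,G_4)$, where
\[
G(\theta)=(4+\cos\theta-\sin\theta,\ 4+\sin\theta+\cos\theta,\ 4).
\]
Suppose that $y\in\mathcal Y$ and $\dot y=\omega(G(\theta)+\xi-y)$ with $\|\xi\|_\infty\le1/10$. In polar components, $\dot r=\omega(1-r+\xi_r)$ and $r\dot\theta=\omega(1+\xi_\theta)$, with $|\xi_r|,|\xi_\theta|<0.15$. Hence
\begin{equation}\label{eq:clock}
\omega/2\le\dot\theta\le2\omega,\qquad \dot\eta\le\omega(0.15-\eta),
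\end{equation}
for each of the four functions $\eta=\pm(r-1),\pm(y_4-4)$.

We use a slow clock $y^S$, whose levels have rate $1$, and a fast clock $y^F$, whose levels have a rate $\omega\ge1$ fixed below. Their phases are $\theta^S$ and $\theta^F$. These six vertices are the only resources. In them the tracer has rate $d_0=1/(20\pi)$.

\subsection{The Commutator}

For each $k$, compute from the fast clock a signal $\tilde G_k$ of colour $k$ within $1/20$ of $G_k(\theta^F)$. Let $C_G$ be a common gain. Fix an integer $N$ and a number $\varepsilon$ with
\[
N\ge16M\big(30M(C_G+1)+1\big),\qquad \varepsilon=10^{-4}/N .
\]
Let $\chi_1^2,\dots,\chi_N^2$ be the hat functions of $N$ equally spaced points on the circle, with $\chi_p\ge0$. They sum to $1$, each is supported on an arc of length $4\pi/N$, and at most two are nonzero at any point. Set
\[
\psi_p=\tfrac12\big(\chi_p^2+N^{-2}\big)^{1/2},\qquad c=4/(1+1/N).
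\]
Then $0<\psi_p<1$ and
\begin{equation}\label{eq:psi}
c\sum_p\psi_p^2=1,\qquad \psi_p\le\frac{\chi_p}2+\frac1{2N}.
\end{equation}
From the slow clock compute, in every colour, signals $\beta_p$ within $\varepsilon$ of $1/\psi_p(\theta^S)-1$. Let $C_\beta$ be a common gain, and put
\[
q_S=\varepsilon/(NC_\beta).
\]

For each $k$ and each $p\in[N]$, add two populations of colour $k$, called \emph{gates}.
\begin{itemize}
\item At the first gate, $P=\varepsilon\tilde G_k$, and the tracer has rate $d_0$.
\item At the second gate, $P$ is the level of the first.
\item At both gates, $Q=\beta_p$, taken in a colour other than $k$.
\item The second gate feeds $y_k^F$ with weight $c/\varepsilon$.
\end{itemize}

\subsection{The Sluices}

Set $\Gamma=800M$, $H=640\Gamma^5$ and $\alpha=H^{-6}$. Choose five disjoint arcs of length $6/5$, each with a concentric subarc of length $1$. From the fast clock compute, in every colour, \emph{controls} $\gamma_1,\dots,\gamma_5$. We require $\gamma_i\le1$ when $\theta^F$ is in the $i$th subarc, and $\gamma_i\ge1/\alpha$ when $\theta^F$ is outside the $i$th arc. Read the index modulo $5$ and put $\phi_i=1/(1+\gamma_i)$. Then
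\begin{equation}\label{eq:phi}
\phi_i\phi_j\le\alpha\qquad\text{if }i\not\equiv j\pmod 5 .
\end{equation}
Let $C_\gamma$ be a common gain of the controls, and define
\begin{gather*}
C'=32(\Gamma H)^5C_\gamma,\qquad \Lambda=480MC'/q_S,\\
E=32(MH\Lambda)^5 .
\end{gather*}
In particular $\Lambda\ge10^5$.

For $p\in[600]$ let $g_p=(p-\frac12)/100$, and put
\[
\Delta(\nu)=\nu+8\max_{k,p}\operatorname{meas}\{\theta:|G_k(\theta)-g_p|<2\nu\},
\]
where $\theta$ ranges over $[0,2\pi)$. Each equation $G_k(\theta)=g_p$ has finitely many solutions, so $\Delta(\nu)\to0$ as $\nu\to0$. Fix $\nu\in(0,1/400)$ with
\begin{equation}\label{eq:nu}
\Delta(\nu)EC_\gamma\le1/\Lambda .
\end{equation}

Call a pair $(X,Y)$ \emph{high} if $X\ge1/2$ and $Y\le1/(H\Lambda)$. Call it \emph{low} if $(Y,X)$ is high. For each $k$, choose a colour $k'\ne k$. For each $p\in[600]$, compute from the slow clock signals $X_0$ and $Y_0$ of colours $k$ and $k'$. We require that $(X_0,Y_0)$ is high when $G_k(\theta^S)\ge g_p+\nu$, and low when $G_k(\theta^S)\le g_p-\nu$.

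Let $C_0$ be a common gain of these signals. Choose an integer $L$ and then $\delta\ge1$ such that
\[
\frac{C_0}{2^L}\le\frac1{120M},\qquad t_0:=\frac{5L\log(2H\Lambda)}{\delta}\le\min\Big\{\frac\nu{20},\frac1N\Big\}.
\]
Set $\omega=\delta\Lambda$.

The sluice $(k,p)$ consists of populations $X_1,\dots,X_{5L}$ of colour $k$ and $Y_1,\dots,Y_{5L}$ of colour $k'$, again called gates. We use the same letters for their levels, which have rate $\delta$. With the controls taken in the third colour, their inputs are
\begin{align*}
X_i:&\quad P=\Lambda X_{i-1},\quad Q=H\Lambda Y_{i-1}+\gamma_i,\\
Y_i:&\quad P=\Lambda Y_{i-1},\quad Q=H\Lambda X_{i-1}+\gamma_i .
\end{align*}
The tracer has rate $d_0$ at gates whose index is a multiple of $5$. The gate $X_{5L}$ feeds $y_k^S$ with weight $1/100$. This completes the network.

\begin{prop}\label{prop:trap}
Let $T=40\pi$. There is a vector $\bar\zeta\gg\mathbf 0$, indexed by the non-instantaneous tracer coordinates, with the following property. Start the reduced system with both clocks in $\mathcal Y'$, arbitrary sluice levels in $[0,1]$, and $\zeta(0)=\bar\zeta$. Then at time $T$ both clocks lie in the interior of $\mathcal Y'$, and $\zeta(T)\ll\bar\zeta$.
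\end{prop}

\begin{pf}
See Appendix \ref{app:trap}.
\end{pf}

\section{Conclusion and Discussion}\label{sec:con}

We have shown that no fixed margin in the next-generation matrix guarantees that a virus survives against two or more rivals. With three rivals, its extinction can be robust, although its own equilibrium is the only stable one. A finite margin does guarantee survival when the spread of the rivals' healing rates is bounded. Predictions for several strains therefore need information about time scales, in addition to reproduction numbers and equilibria.

The constructed networks are large and directed, and their rates are widely separated. We do not claim that the effect is common. The three-virus example uses a symmetry, and Theorem \ref{thm:three} is proved only in continuous time. This paper leaves open the best dependence of the margin on $\kappa$, and whether an arbitrary margin can be overcome on undirected networks or with proportional matrices $K^k$.

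\begin{thebibliography}{99}

\bibitem{AM} R.~A. Armstrong and R.~McGehee. Competitive exclusion. \emph{Amer. Naturalist}, 115:151--170, 1980.

\bibitem{BL} M.~Bena\"im and C.~Lobry. Lotka--Volterra with randomly fluctuating environments or ``how switching between beneficial environments can make survival harder''. \emph{Ann. Appl. Probab.}, 26:3754--3785, 2016.

\bibitem{BT} H.~J. Bremermann and H.~R. Thieme. A competitive exclusion principle for pathogen virulence. \emph{J. Math. Biol.}, 27:179--190, 1989.

\bibitem{Buisman} H.~J. Buisman, H.~M.~M. ten Eikelder, P.~A.~J. Hilbers, and A.~M.~L. Liekens. Computing algebraic functions with biochemical reaction networks. \emph{Artificial Life}, 15:5--19, 2009.

\bibitem{Chem} A counterexample to competitive exclusion in a chemostat with unequal removal rates. Preprint, arXiv:2612.45542.

\bibitem{Cui} S.~Cui, F.~Liu, H.~Jard\'on-Kojakhmetov, and M.~Cao. Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources. arXiv:2206.07425, 2022.

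\bibitem{ESS} G.~A. Enciso, H.~L. Smith, and E.~D. Sontag. Nonmonotone systems decomposable into monotone systems with negative feedback. \emph{J. Differential Equations}, 224:205--227, 2006.

\bibitem{Tri} S.~Gracy, M.~Ye, B.~D.~O. Anderson, and C.~A. Uribe. Towards understanding the endemic behavior of a competitive tri-virus SIS networked model. arXiv:2303.16457, 2023.

\bibitem{Hirsch} M.~W. Hirsch. Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. \emph{SIAM J. Math. Anal.}, 16:423--439, 1985.

\bibitem{Janson} A.~Janson, S.~Gracy, P.~E. Par\'e, H.~Sandberg, and K.~H. Johansson. Networked multi-virus spread with a shared resource: Analysis and mitigation strategies. arXiv:2011.07569, 2020.

\bibitem{Khalil} H.~K. Khalil. \emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.

\bibitem{Kingman} J.~F.~C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.}, 12:283--284, 1961.

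\bibitem{LY} A.~Lajmanovich and J.~A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. \emph{Math. Biosci.}, 28:221--236, 1976.

\bibitem{LST} C.~Lobry, T.~Sari, and S.~Touhami. On Tykhonov's theorem for convergence of solutions of slow and fast systems. \emph{Electron. J. Differential Equations}, 1998(19), 1998.

\bibitem{ML} M.~Martcheva and X.-Z. Li. Competitive exclusion in an infection-age structured model with environmental transmission. \emph{J. Math. Anal. Appl.}, 408:225--246, 2013.

\bibitem{Pare} P.~E. Par\'e, A.~Janson, S.~Gracy, J.~Liu, H.~Sandberg, and K.~H. Johansson. Multilayer SIS model with an infrastructure network. \emph{IEEE Trans. Control Netw. Syst.}, 10, 2023.

\bibitem{Prakash} B.~A. Prakash, A.~Beutel, R.~Rosenfeld, and C.~Faloutsos. Winner takes all: Competing viruses or ideas on fair-play networks. In \emph{Proc. WWW}, 2012.

\bibitem{Santos} A.~Santos, J.~M.~F. Moura, and J.~M.~F. Xavier. Bi-virus SIS epidemics over networks: Qualitative analysis. \emph{IEEE Trans. Netw. Sci. Eng.}, 2:17--29, 2015.

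\bibitem{YKL} J.~Yang, T.~Kuniya, and X.~Luo. Competitive exclusion in a multi-strain SIS epidemic model on complex networks. \emph{Electron. J. Differential Equations}, 2019(06):1--30, 2019.

\bibitem{YAL} M.~Ye, B.~D.~O. Anderson, and J.~Liu. Convergence and equilibria analysis of a networked bivirus epidemic model. \emph{SIAM J. Control Optim.}, 60, 2022.

\end{thebibliography}

\section{Appendix}

\subsection{An Averaging Estimate}

\begin{lemma}\label{lem:avg}
Let $\eta,a,b\ge0$ satisfy $\dot\eta\le d\,(b(t)-a(t)\eta)$ on $[0,t^*]$. Suppose that $\int a\ge a_0\tau$ over every subinterval of length $\tau$, and $\int b\le b_0\tau$ over every subinterval of length at most $\tau$. If $\mu=da_0>0$ and $\mu\tau\le1/5$, then
\[
\eta(t)\le\tfrac32\big(e^{-\mu t}\eta(0)+b_0/a_0\big),\qquad 0\le t\le t^* .
\]
\end{lemma}

\begin{pf}
We have $\int_{t'}^ta\ge a_0(t-t'-\tau)$. Apply variation of constants, and split the integral backwards from $t$ into pieces of length $\tau$. This gives
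\[
\eta(t)\le e^{\mu\tau}\Big(e^{-\mu t}\eta(0)+\frac{db_0\tau}{1-e^{-\mu\tau}}\Big).
\]
Now use $\mu\tau/(1-e^{-\mu\tau})\le e^{\mu\tau}$ and $e^{2/5}<3/2$.
\end{pf}

Taking $a=1$, $d=d_0$ and $\tau=4\pi$ gives the following consequence, since $d_0T=2$ and $3e^{-2}<1/2$.

\begin{itemize}
\item[$(*)$] Suppose that a tracer coordinate has rate $d_0$ and starts at $2q>0$. Suppose that its inflow has integral at most $4\pi q$ over every subinterval of $[0,t^*]$ of length at most $4\pi$. Then it is at most $5q$ on $[0,t^*]$. If $t^*=T$, it ends strictly below $2q$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:signal}}\label{app:signal}

Let $\mathcal F_k$ be the set of positive continuous functions that are uniform limits of signals of colour $k$. It contains $y_k$ and is closed under sums and positive multiples. By \eqref{eq:s2}, a population with $P=\lambda y_k$ and $Q=0$ has level tending to $1$ as $\lambda\to\infty$. Hence $1\in\mathcal F_k$.

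Let $F,F'$ be signals of different colours $k,k'$. A population of colour $k$ with $P=\lambda F$ and $Q=\lambda^2F'$ satisfies
\[
\lambda x=\frac{\lambda^2F}{1+\lambda F+\lambda^2F'}\longrightarrow\frac F{F'}
\]
uniformly. So $F/F'\in\mathcal F_k$ whenever $F\in\mathcal F_k$ and $F'\in\mathcal F_{k'}$.

In particular, $F\in\mathcal F_k$ implies $1/F\in\mathcal F_{k'}$ for both $k'\ne k$. Applying this twice, with three colours available, shows that $F$ belongs to every class. The classes therefore coincide, and they are closed under quotients and products.

They thus contain every polynomial with positive coefficients in the functions $y_k/(1+y_k)$ and $1/(1+y_k)$. Regard the target as a function of the three variables $y_k/(1+y_k)$, and extend it to a positive continuous function on $[0,1]^3$. Its Bernstein polynomials have the stated form and converge uniformly.

\subsection{Proof of Proposition \ref{prop:trap}}\label{app:trap}

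In Steps 1--3, we work on any initial time interval during which both clocks remain in $\mathcal Y$.

\emph{Step 1: the fast clock.} Let $s_p,s_p'$ be the susceptible fractions at the two commutator gates with indices $k,p$. Both gates have $P\le6\varepsilon$. By \eqref{eq:s2}, $1/s_p$ and $1/s_p'$ are within $7\varepsilon$ of $1/\psi_p$. As $s_p,s_p',\psi_p\le1$, it follows that
\begin{equation}\label{eq:sp}
|s_p-\psi_p|\le7\varepsilon,\qquad|s_p'-\psi_p|\le7\varepsilon .
\end{equation}
The input to $y_k^F$ is $c\tilde G_k\sum_ps_ps_p'$. By \eqref{eq:psi}, it differs from $\tilde G_k$ by at most $4\cdot6\cdot14N\varepsilon<1/20$. Hence \eqref{eq:clock} holds for the fast clock.

In any interval of length $4\pi/\omega$, the phase $\theta^F$ makes a full turn. It spends time at least $1/(2\omega)$ in each subarc, where the corresponding $\phi_i$ is at least $1/2$. So each $\phi_i$ has mean at least $1/(16\pi)>1/100$ over the interval.

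\emph{Step 2: the sluices settle.} Suppose that $(X_{i-1},Y_{i-1})$ is high during some interval. By \eqref{eq:s1}, the function $\eta=1-X_i$ and the level $Y_i$ satisfy
\[
\dot\eta\le\delta\Big(1-\frac{\Lambda\phi_i}4\eta\Big),\qquad
\dot Y_i\le\delta\Big(\frac2{H^2\Lambda}-Y_i\Big).
\]
Apply Lemma \ref{lem:avg} with $a_0=\Lambda/400$, $b_0=1$ and $\tau=4\pi/\omega$. Here $\mu\ge\delta$ and $\mu\tau=\pi/100$. After a delay of $\log(2H\Lambda)/\delta$, and until the interval ends, we obtain
\begin{equation}\label{eq:settled}
1-X_i\le800/\Lambda,\qquad Y_i\le1/(H\Lambda).
\end{equation}
In particular, $(X_i,Y_i)$ is then high.

By induction, if $(X_0,Y_0)$ is high throughout $[t-t_0,t]$, then \eqref{eq:settled} holds at time $t$ for all $i\in[5L]$. By \eqref{eq:s1}, we then also have
\begin{equation}\label{eq:gate}
\Lambda s_{X_i}\le800\phi_i,\qquad \Lambda s_{Y_i}\le2/H .
\end{equation}
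If the input is low throughout $[t-t_0,t]$, the same statements hold with $X$ and $Y$ exchanged. In either case we call the sluice \emph{settled} at time $t$.

\emph{Step 3: the slow clock.} The input to $y_k^S$ always lies in $[0,6]$. Hence $|\dot y_k^S|\le6$, $|\dot\theta^S|\le9\sqrt2$ and $|\frac d{dt}G_k(\theta^S)|\le18$. Since $t_0\le\nu/20$, the slow clock stays in the interior of $\mathcal Y$ up to time $t_0$. For $t\ge t_0$, the sluice $(k,p)$ is settled unless
\begin{equation}\label{eq:unsettled}
|G_k(\theta^S(t))-g_p|<2\nu .
\end{equation}
For each $k$, at most one $p$ satisfies \eqref{eq:unsettled}.

The number $\frac1{100}\#\{p:g_p<G_k\}$ is within $1/200$ of $G_k$. By \eqref{eq:settled}, the input to $y_k^S$ therefore differs from $G_k(\theta^S)$ by at most
\[
\frac1{200}+\frac1{100}+\frac{4800}\Lambda<\frac1{10}.
\]
So the slow clock satisfies \eqref{eq:clock}, with rate $1$, for $t\ge t_0$.

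By \eqref{eq:clock}, neither clock can reach the boundary of $\mathcal Y$. Steps 1--3 are thus valid for all $t\ge0$. The same inequality puts both clocks in the interior of $\mathcal Y'$ at time $T$.

\emph{Step 4: occupation times.} Let $J$ be an interval of length at most $4\pi$. On $J\cap[t_0,\infty)$, the phase $\theta^S$ makes at most four turns, at speed at least $1/2$. The time it spends in a set of phases is therefore at most eight times the measure of that set. By \eqref{eq:unsettled}, each sluice is unsettled during $J$ for a time at most $\Delta(\nu)$.

By \eqref{eq:psi} and \eqref{eq:sp}, both $s_p$ and $s_p'$ are at most $\chi_p/2+1/N$. Consequently $\sum_ps_p'\le2$, and
\begin{equation}\label{eq:mean}
\int_Js_p\,dt\le t_0+\frac{16\pi}N+\frac{4\pi}N\le4\pi\cdot\frac6N .
\end{equation}

\emph{Step 5: the initial tracer.} Put
\begin{gather*}
q_C=6\varepsilon(C_G+1)/N,\qquad q_0=C_0q_S,\\
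q_j=q_{j-1}/2+2C'/\Lambda,\qquad j\in[L].
\end{gather*}
Let $\bar\zeta$ equal $1$ in the fast clock and $q_S$ in the slow clock. Let it equal $2q_C$ at the first commutator gates, and $2q_j$ at the sluice gates of index $5j$.

Let $[0,t^*]$ be the largest initial subinterval of $[0,T]$ on which the tracer is at most $1$ in the fast clock and at most $q_S$ in the slow clock. We bound the inflows on this interval.

\emph{Step 6: the tracer in the commutator.} The inflow at a first gate is at most $s_p(\varepsilon C_G+\varepsilon/N)$. By \eqref{eq:mean} and $(*)$, the tracer there is at most $5q_C$. At the second gate it is then at most $s_p'(5Mq_C+\varepsilon/N)$. The inflow at each resource of the fast clock is therefore at most
\begin{equation}\label{eq:inF}
\frac{8M}\varepsilon\Big(5Mq_C+\frac\varepsilon N\Big)\le\frac12,
\end{equation}
by the choice of $N$.

\emph{Step 7: the tracer in a sluice.} Regard each input signal $\sum a_ux_u$ as a gate of index $0$, with tracer value $\sum a_u\zeta_u\le q_0$. We show by induction that $(*)$ applies, with $q=q_j$, to both gates of index $5j$. Assume that the tracer is at most $5q_{j-1}$ at index $5j-5$.

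Eliminate the instantaneous tracer coordinates at the four intermediate indices. The inflow at a gate of index $5j$ becomes a sum over $32$ paths of five steps from index $5j-5$, together with $31$ terms that enter through controls. Each step from $u$ to $v$ contributes the factor $Ms_vA_{vu}$.

Suppose first that the sluice is settled and high. The low case is symmetric. By \eqref{eq:gate}, the factors are bounded as follows:
\[
\begin{array}{c|c|c}
\text{into }X_i&X_{i-1}\to Y_i&Y_{i-1}\to Y_i\\ \hline
\Gamma H\phi_i&\Gamma&\Gamma/H
\end{array}
\]
If a five-step path enters at least two $X$-gates, \eqref{eq:phi} bounds its product by $(\Gamma H)^5\alpha=\Gamma^5/H$. Otherwise, at most one step enters an $X$-gate, and at most three steps touch one. At least two steps then go from $Y$ to $Y$, and the product is again at most $\Gamma^5/H$. The $32$ products thus sum to at most $1/20$. Each control term is at most $(\Gamma H)^4\cdot800C_\gamma/\Lambda$. Hence the inflow is at most
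\[
q_{j-1}/4+C'/\Lambda .
\]

When the sluice is not settled, we use only $s_v\le1$. Each factor is at most $MH\Lambda$, so the inflow is at most $E(5q_{j-1}+C_\gamma)$. By Step 4 and \eqref{eq:nu}, such times contribute at most $(5q_{j-1}+1)/\Lambda$ to the integral over $J$.

The whole integral over $J$ is therefore at most $4\pi q_j$, which completes the induction. Since $q_L\le2^{-L}q_0+4C'/\Lambda$, the inflow at each resource of the slow clock is at most
\begin{equation}\label{eq:inS}
6M\cdot5q_L\le q_S/4+q_S/4=q_S/2 .
\end{equation}

\emph{Step 8: conclusion.} By \eqref{eq:inF} and \eqref{eq:inS}, the inflows at both clocks are at most half of the assumed bounds on $[0,t^*]$. If $t^*<T$, continuity would extend those bounds past $t^*$. So $t^*=T$. At time $T$, the tracer is strictly below $\bar\zeta$ in the clocks by \eqref{eq:tr}, and at the gates by $(*)$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

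Fix a common $w_{\max}$ strictly larger than $6$ and than every resource row sum of $MA$. Let $\mathcal K$ be the compact set of rival states in the face $\{z^1=\mathbf 0\}$ with both clocks in $\mathcal Y'$. Let $\mathcal K^\circ$ be its subset with both clocks in the interior of $\mathcal Y'$.

\emph{Step 1: finite rates.} We use Tikhonov's theorem in the following form \cite{LST}, \cite[Chapter 11]{Khalil}. Suppose that, with the other coordinates frozen, the coordinates of rate $1/\sigma$ have a smoothly varying equilibrium. Suppose that it has a Hurwitz Jacobian and attracts all admissible initial values. Then, as $\sigma\to0$, the full state at time $T$ converges to that of the reduced system, uniformly over compact sets of admissible initial data.

To check the hypothesis, note that every cycle of our network passes through a clock. In a clock, only the foreign levels are instantaneous, and these decay to zero. We can therefore treat the populations in topological order. Given the values at earlier vertices, the instantaneous coordinates among $x_v,x_v'$ obey an affine system with matrix $-I-f\mathbf 1^\top$, in the time $t/\sigma$. Here $f=(P_v,Q_v)^\top$ or $f=Q_v$, so this matrix is Hurwitz. An instantaneous $\zeta_v$ then relaxes at rate $1$ to its inflow. This cascade has a unique, globally attracting equilibrium with a block triangular Hurwitz Jacobian.

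Extend $\bar\zeta$ to the instantaneous tracer coordinates by a constant exceeding all their reduced values at time $T$. By Proposition \ref{prop:trap} and compactness, we can fix $\sigma>0$ and $\lambda_0<1$ with two properties.
\begin{itemize}
\item[(a)] The time-$T$ flow of the rivals maps $\mathcal K$ into a compact subset of $\mathcal K^\circ$.
\item[(b)] Along each such trajectory, the transition matrix $\Phi\ge\mathbf 0$ of \eqref{eq:tr} over $[0,T]$ satisfies $\Phi\bar\zeta\le\lambda_0\bar\zeta$.
\end{itemize}

\emph{Step 2: statement i).} Add $\varsigma>0$ to every entry of $K^2,K^3,K^4$ outside the resource--resource block. Add $2M\varsigma$ to the same entries of $K^1$. For small $\varsigma$, Assumption \ref{as:1} holds, and $K^1\ge MK^k$ with strict inequality in all these entries.

Take a state in $\mathcal E$ with rival part in $\mathcal K$ and $z^1\le\epsilon\bar\zeta$. Follow \eqref{eq:ct} for time $T$, or \eqref{eq:dt} for $\lfloor T/h\rfloor$ steps, and call this a \emph{round}. Throughout the round, $z^1=O(\epsilon)$. At its end, $z^1$ has been multiplied by a nonnegative matrix $\Psi$.

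Let $\varsigma,\epsilon,h\to0$. By continuous dependence and the convergence of Euler's method, the rival trajectory converges uniformly to the one in (a), and $\Psi\to\Phi$ uniformly. Fix $\lambda_1\in(\lambda_0,1)$. For all sufficiently small $\varsigma,\epsilon,h$, the round therefore ends with rival part in $\mathcal K^\circ$, and
\[
\Psi\bar\zeta\le\lambda_1\bar\zeta .
\]
The argument can thus be repeated in every later round.

Each full round contracts the norm $\max_vz_v^1/\bar\zeta_v$ by the factor $\lambda_1$, and part of a round expands it by at most a fixed factor. This proves \eqref{eq:lock} on
\[
\mathcal U=\{z\in\mathcal E:(z^2,z^3,z^4)\in\mathcal K^\circ,\ z^1\ll\epsilon\bar\zeta\}.
\]
The clock levels exceed $2$ at the start of each round and can decay only at a bounded rate. So all three rivals stay bounded away from zero. By the single-virus comparison, $\rho(K^k)>1$ for $k\ge2$, and hence also for $k=1$. The same finite-time argument allows any further small change of the rates.

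\emph{Step 3: statement ii).} We use a doubling device similar to those that embed negative feedback in a monotone system \cite{ESS}. Start from the network of Step 1. Replace each vertex $v$ by two copies $(v,2)$ and $(v,3)$, with colours $2$ and $3$ and with the rates $d_v,d_v',d_v^1$. For each link from $u$ to $v$, add a link of the same weight from $(u,k)$ to $(v,k')$. Here $k'=k$ if $\col(u)=\col(v)$, and $k'=5-k$ otherwise. The result is a coloured network with two rivals.

Exchanging the two copies and the two rivals simultaneously is a symmetry of this model. The symmetry is preserved by sampling and by the $\varsigma$-perturbation of Step 2, applied to the doubled network. Hence the symmetric states form an invariant set.

On this set, both copies of $v$ have the same level, foreign level and value of virus $1$. The unperturbed equations for the levels and the tracer are exactly \eqref{eq:lump}--\eqref{eq:tr} for the original network. Properties (a) and (b), and therefore Step 2, apply within the symmetric states. Choose a symmetric state with all coordinates positive, the clocks in $\mathcal Y'$, and $z^1$ small. This proves ii).

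\emph{Proof of Remark \ref{rem:ext}.} For $l\ge5$, add rivals with $K^k=K^1/M$ and $D_f^k=D_f^1$. Their transition matrices are bounded by that of virus $1$. Step 2 applies when they too start small.

To remove the resources, replace each by a population. Multiply its incoming weights by $\epsilon'$ and divide its outgoing weights by $\epsilon'$, for every virus. This preserves dominance. The region where $z_v^k\le\epsilon'w_{\max}$ at these populations is invariant. In the variables $z_v^k/\epsilon'$, the vector field on that region changes by $O(\epsilon')$, so Step 2 applies again.

\subsection{Proof of Proposition \ref{prop:eq}}\label{app:eq}

At an equilibrium, $z^k=SK^kz^k$ for all $k$, which forces all $s_v>0$. By the Perron--Frobenius theorem, $z^k\ne\mathbf 0$ implies $\rho(SK^k)=1$. If $z^1\ne\mathbf 0$, then $\rho(SK^k)\le1/M$ for $k\ge2$, so the equilibrium is $e^*$. If $z^1=\mathbf 0$, then either $S=I$ or some rival is present. In both cases $\rho(SK^1)>1$.

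The Jacobian at $e^*$ is block triangular, with nonnegative irreducible diagonal blocks. The rivals' blocks have spectral radius below $1$, because $\rho(SK^k)<1$. The first block $J$ satisfies $Jz^{1*}\le z^{1*}$, with strict inequality at populations. So $\rho(J)<1$, which proves i).

Let $l=2$. By Assumption \ref{as:2}, the Jacobian has nonnegative diagonal blocks and nonpositive off-diagonal blocks on the convex set $\mathcal E$. The map therefore preserves the order in which $z^1$ increases and $z^2$ decreases.

If $\rho(K^2)>1$, put $q=(1+\eta)z^{2*}$. Otherwise, let $q$ be $\eta$ times a Perron vector of $K^2$. Let $S_q$ be the value of $S$ at $(\mathbf 0,q)$. For small $\eta>0$, we have $S_qK^2q\le q$ and $\rho(S_qK^1)>1$. Moreover, every trajectory eventually satisfies $z^2\le q$.

Let $\varphi$ be a Perron vector of $S_qK^1$. For every small $\epsilon>0$, the orbit of $(\epsilon\varphi,q)$ increases in the above order. By i), its limit is $e^*$. A trajectory with $z^1(0)\ne\mathbf 0$ eventually has $z^1\gg\mathbf 0$, and so lies above one of these points. Thus $z^2\to\mathbf 0$ and $\liminf z^1\ge z^{1*}$. The single-virus comparison gives $\limsup z^1\le z^{1*}$.

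\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

Suppose that virus $1$ is locked out on $\mathcal U$. Take a point of $\mathcal U$ in the relative interior of the face $\{z^1=\mathbf 0\}$, and let $\Omega$ be its omega-limit set. Such points form a nonempty open subset of the face.

Add $z^1(0)=\epsilon\mathbf 1$, divide \eqref{eq:lock} by $\epsilon$, and let $\epsilon\to0$. The solution of $\dot\zeta=D_f^1(SK^1-I)\zeta$ with $\zeta(0)=\mathbf 1$, taken along the trajectory in the face, also satisfies \eqref{eq:lock}.

Suppose that $\Omega$ contains an equilibrium. As in Proposition \ref{prop:eq}, $\rho(SK^1)>1$ there. So $D_f^1(SK^1-I)$ has a left eigenvector $\ell\gg\mathbf 0$ with a positive eigenvalue. Then $\ell^\top\zeta$ increases whenever the trajectory is near that equilibrium. This happens on arbitrarily long intervals, which contradicts \eqref{eq:lock}. Hence $\Omega$ contains no equilibrium.

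Single-virus trajectories converge to equilibria \cite{LY,Pare}, so both rivals are present at every point of $\Omega$. By invariance and irreducibility, $\Omega$ lies in the open convex set $\mathcal O$ where $z^2,z^3\gg\mathbf 0$ and all $s_v>0$. The forward orbit thus has compact closure in $\mathcal O$.

After the sign of $z^3$ is reversed, the system on $\mathcal O$ is cooperative and irreducible. For such systems, almost every point whose forward orbit has compact closure in the domain has an omega-limit set consisting of equilibria \cite[Theorem 4.1]{Hirsch}. We have found an open set of exceptions, which is a contradiction.

\subsection{Proof of Theorem \ref{thm:margin}}\label{app:margin}

Suppose that $z^1(0)\ne\mathbf 0$ and $z^1(t)\to\mathbf 0$. At a population $i$, set
\[
a_i=h\min_{k\ge2}d_i^k,\qquad F_i=h\sum_{k=1}^ld_i^k(K^kz^k)_i .
\]
Then $a_i+F_i\le\vartheta$, and \eqref{eq:dt} gives
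\begin{equation}\label{eq:srec}
s_i(t+1)\ge a_i\big(1-z_i^1(t)\big)+\big(1-a_i-F_i(t)\big)s_i(t).
\end{equation}
After a shift of time, we may assume that $s_i(t)\ge a_i/2$ and $z^1(t)\gg\mathbf 0$ for all $t$.

Let $\langle\cdot\rangle$ denote the limit of time averages along a sequence of horizons, chosen so that the finitely many bounded averages below converge. Put $g_i=\exp\langle\log s_i\rangle$ and $\bar Y=\sum_{k\ge2}\langle z^k\rangle$. Let $\bar S$ be diagonal, with entries $g_i$ at populations and $1$ at resources.

\emph{Step 1: $\rho(\bar SK^1)>1$.} The geometric mean is superadditive, and
\[
\log(1-a_i-F_i)\ge\log(1-a_i)-F_i/(1-\vartheta).
\]
Thus \eqref{eq:srec} implies
\[
g_i\ge a_i+g_i\Big(1-a_i-\frac{\langle F_i\rangle}{1-\vartheta}\Big).
\]
Dominance gives $\langle F_i\rangle\le a_i\kappa(K^1\bar Y)_i/M$. Therefore
\[
\bar Y_i=1-\langle s_i\rangle\le1-g_i\le\frac{\kappa\,g_i(K^1\bar Y)_i}{(1-\vartheta)M}.
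\]
At a resource $j$, averaging \eqref{eq:dt} gives $\bar Y_j\le(K^1\bar Y)_j/M$. Hence
\[
\bar SK^1\bar Y\ge\frac{(1-\vartheta)M}\kappa\,\bar Y .
\]
If $\bar Y\ne\mathbf 0$, this proves $\rho(\bar SK^1)>1$. If $\bar Y=\mathbf 0$, then $\langle s_i\rangle=1$. Since $s_i\ge a_i/2$, we get $\bar S=I$, and the same conclusion holds.

\emph{Step 2: virus $1$ grows.} We use a convexity argument related to \cite{Kingman}. The matrix $W=I+hD_f^1(\bar SK^1-I)$ is nonnegative and irreducible, and $\rho(W)>1$ by Step 1. Let $\varphi,\ell$ be its right and left Perron vectors, with $\ell^\top\varphi=1$. Define
\[
V(t)=\sum_v\ell_v\varphi_v\log\big(z_v^1(t)/\varphi_v\big).
\]
Apply Jensen's inequality to the logarithm of row $v$ of \eqref{eq:dt}. As weights, use $(1-hd_v^1)\varphi_v$ and $hd_v^1\bar S_{vv}K^1_{vu}\varphi_u$, each divided by their sum $\rho(W)\varphi_v$. Multiply by $\ell_v\varphi_v$ and sum over $v$. This yields
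\[
V(t+1)\ge V(t)+\log\rho(W)+\sum_ic_i\log\frac{s_i(t)}{g_i},
\]
with constants $c_i\ge0$. The last sum has average zero. Hence $V\to+\infty$ along the chosen horizons, which is impossible because $z^1$ is bounded.

\end{document}
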